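# The Price of Unequal Weights: Worst-Case Slowdown and Oscillation of Model Aggregation in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-asynchronous federated learning (SAFL), averaging models is regarded as more stable than aggregating gradients. The analysis of FedQS gives model averaging a contraction factor that does not depend on the aggregation weights. This paper determines the worst-case cost of unequal weights.

Consider $N\ge4K$ clients that never wait for the server, a buffer of size $K\ge2$, and weights that differ by at most a factor $\Lambda>1$ within a buffer. Let $r>1$ solve $r^{-1}+\dots+r^{-(K-1)}=(K-1)/\Lambda$. Suppose the clients share one $L$-smooth, $\mu$-strongly convex loss and take exact gradient steps of size $\eta\le1/L$, with $\eta\mu\le c/N^4$. Then the worst-case number of rounds needed to halve the loss gap and the worst-case number of large oscillations are both $\Theta(r^N/(\eta\mu))$. The constants depend only on $K$ and $\Lambda$. The lower bound uses ordinary sample-size weights and an adversarial arrival order with exponentially large staleness. The factor $r^N$ falls to $O(N/K)$ for equal weights, and to $O(1)$ for gradient aggregation with $\eta\le K/(26\Lambda LN)$.

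A second example has constant client speeds, non-IID quadratic losses, even $K$ and large $N/K$. Its sample sizes and speeds vary only by a factor $1+O(K/N)$. As $\eta\to0$, its error floor vanishes under gradient aggregation but not under model aggregation.

## 1 Introduction

Federated learning trains one model on data that stay with many clients [2]. In SAFL, the clients work at their own pace and the server aggregates whenever $K$ uploads have arrived [3]. The server can add the uploaded gradients to its model, or replace its model by an average of the uploaded models.

Experiments find the first strategy faster and the second more stable [4]. Li et al. [1] proposed FedQS to improve both. It starts from sample-size weights, adjusts them by feedback, and is evaluated by its convergence time and its number of oscillations. The guarantee for model aggregation [1, Theorem 4.3] assumes only that the weights lie in an interval, and places no bound on staleness. The weights affect the prefactors of that guarantee but not its contraction factor.

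Finding the best guarantee that such a hypothesis allows raises three difficulties. 1) **No Conserved Average:** equal weights preserve the mean of the models in circulation, while unequal weights do not. 2) **No Staleness Bound:** the usual induction over windows of rounds is unavailable. 3) **Fixed Weights:** an example relevant to FedAvg must tie each weight to a client's sample size, which leaves the adversary only the arrival order.

We show that unequal weights compound along a chain of clients, and we find the exact rate at which they do so. For smooth, strongly convex losses and exact gradients, model aggregation has effective staleness $O(r^N)$ under every arrival order and every weighting rule of ratio at most $\Lambda$ (Theorem 4.1). For identical losses and $\eta\mu\le c/N^4$, an explicit order attains this bound (Theorem 4.2). It suffices that $K-1$ clients hold less data than the others. For $K=10$ and $\Lambda=2$, the base is $r\approx1.167$.

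That order requires exponentially large staleness, so we also evaluate a periodic system with constant speeds and even $K$ (Theorem 5.1). For a fixed ratio $\Lambda\le9$, large $N/K$ and small $\eta$, sample-size weights make it $\Omega(N/K)$ times slower than equal weights. A non-IID version has an error floor of order $\delta^2/\mu$, where $\delta$ measures heterogeneity.

## 2 Background & Motivation

**Limitations in Existing SAFL Analyses.** Standard guarantees for averaging stale models depend on the maximum staleness [5, 6]. For gradient updates, delay-adaptive step sizes replace the maximum by the number of workers [7, 8]. A recent result shows that a constant step size also suffices [9]. Unequal speeds bias gradient updates, and rescaling by job time corrects this [10, 11]. These results do not say whether weighted model aggregation can avoid the maximum staleness.

**Related Work on Averaging.** The closest results concern consensus with changing weights. Our upper bound uses the geometrically weighted sum of sorted values introduced by Hendrickx and Tsitsiklis [12]. Chazelle [13] gives bounds exponential in the number of agents on the total motion of averaging systems. Fluctuating degrees can make consensus and random walks exponentially slow [14, 15]. Relative errors in transition probabilities can also compound across the states of a Markov chain [16]. Our contributions are the exact base $r$ for buffers of size $K$, and the proof that SAFL attains it with fixed sample sizes.

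**Federated Learning Basics.** Client $i$ has a loss $F_i$ and a sample size $n_i>0$. The objective is $F=\frac1N\sum_iF_i$, with minimizer $w^*$ and minimum $F^*$. Client $i$ works from the last model it downloaded, denoted $u_i$. Initially $u_i=w^0$. A *schedule* is a sequence of buffers $\mathcal S_1,\mathcal S_2,\dots$, each consisting of $K\ge2$ distinct clients.

**Aggregation Strategies.** Given positive weights $p_i^t$ that sum to one over $\mathcal S_t$, model aggregation and gradient aggregation compute, respectively,

$$w^t=\sum_{i\in\mathcal S_t}p_i^t\big(u_i-\eta\nabla F_i(u_i)\big),\tag{1}$$

$$w^t=w^{t-1}-\eta\sum_{i\in\mathcal S_t}p_i^t\nabla F_i(u_i).\tag{2}$$

Following [1, Appendix B], a client downloads the available global model immediately after uploading. We take this to happen before its buffer is aggregated. Thus round $t$ ends with $u_i\leftarrow w^{t-1}$ for all $i\in\mathcal S_t$.

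*Sample-size weights* are $p_i^t=n_i/\sum_{j\in\mathcal S_t}n_j$. The weights have *ratio at most* $\Lambda\ge1$ if $p_i^t\le\Lambda p_j^t$ for all $t$ and all $i,j\in\mathcal S_t$. Define $r\ge1$ and the *effective staleness* $\tau_{\rm eff}$ by

$$\frac1{K-1}\sum_{j=1}^{K-1}r^{-j}=\frac1\Lambda,\qquad \tau_{\rm eff}=\frac1K\sum_{j=0}^{N+K-1}r^j.\tag{3}$$

**Metrics.** We use loss-based versions of the metrics in [1, 4]. Let $\Delta=F(w^0)-F^*>0$. The *convergence time* $T_f$ is the first $t$ with $F(w^t)-F^*\le\Delta/2$. The *oscillation count* $\mathrm{Osc}$ is the number of rounds with $F(w^t)-F(w^{t-1})\ge\Delta/4$.

**Key Observation.** The model $w^t$ is formed by the clients in $\mathcal S_t$ but downloaded by those in $\mathcal S_{t+1}$. A schedule can therefore keep handing poorly trained models to clients with much data, and well-trained models to clients with little. Table 1 shows that the exponential cost requires model aggregation, unequal weights and the absence of waiting together.

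*Table 1: Worst-case values of $\eta\mu T_f$ and $\eta\mu\,\mathrm{Osc}$ for identical smooth, strongly convex losses and $\eta\le1/L$.*

| Aggregation | Weights | Clients wait | Value | Further condition |
|---|---|---|---|---|
| Gradient | ratio $\le\Lambda$ | no | $O(1)$ | $\eta\le K/(26\Lambda LN)$ |
| Model | equal | no | $O(N/K)$ | none |
| Model | sample sizes, ratio $\le\Lambda$ | yes | $O(\Lambda N/K)$ | none |
| Model | sample sizes, ratio $\le\Lambda$ | no | $\Theta_{K,\Lambda}(r^N)$ | $\Lambda>1$, $N\ge4K$, $\eta\mu\le c/N^4$ |

## 3 Design of the hard schedule

### 3.1 System overview

Fix $\Lambda>1$ and $m\ge K$. All clients have the loss $\frac\mu2w^2$ on $\mathbb R$, and $w^0=1$. A local job multiplies its input by $\rho=1-\eta\mu\in(0,1)$.

There is a set $\mathcal L$ of $K-1$ *light* clients of size $1$, and there are $m$ *heavy* clients of size $\Lambda$. A buffer of $K$ heavy clients has equal weights. A buffer made of $\mathcal L$ and one heavy client gives that client the weight

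$$p=\frac{\Lambda}{\Lambda+K-1}.$$

The heavy clients occupy *positions* $1,\dots,m$, which are reassigned over time. The server and the light clients share position $0$. The schedule uses the higher positions to store poorly trained models, and mixes these into the lower positions through a sequence of sweeps.

### 3.2 Sweeps

Let $b_j$ be the client at position $j$ when a sweep starts, and let $\mathcal B=\{b_1,\dots,b_K\}$. For $K\le k\le m$, a *$k$-sweep* has the following steps.

1. Run the five buffers $\mathcal B,\ \mathcal B,\ \mathcal L\cup\{b_1\},\ \mathcal L\cup\{b_2\},\ \mathcal B$. If $k=K$, stop.
2. For $j=K+1,\dots,k-1$, run $\mathcal L\cup\{b_j\}$ twice and move $b_j$ to position $j-K+1$.
3. Run $\mathcal L\cup\{b_k\}$ and then $\{b_2,\dots,b_K,b_k\}$. The clients in this last buffer take positions $k-K+1,\dots,k$.

The sweep has $5+2(k-K)\le3k$ rounds.

### 3.3 State tracking

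Give the positions the masses

$$\omega_0=K(2/p-1),\qquad\omega_1=\dots=\omega_K=1,\qquad\omega_j=\frac{\Lambda}{K-1}\sum_{l=j-K+1}^{j-1}\omega_l\quad(j>K),$$

and set

$$C_0=\omega_0+\frac{r^K}{r-1},\qquad s=\frac{1-p}{24C_0m^3}.$$

The schedule maintains a vector $y=(y_0,\dots,y_m)$, initially all ones. Let $P_K$ replace entries $0,\dots,K$ by their $\omega$-weighted mean. For $j>K$, let $P_j$ do the same to entries $j-K+1,\dots,j$. A $k$-sweep updates $y$ by applying $P_K,\dots,P_k$ in this order and then multiplying entries $0,\dots,k$ by $e^{3ks}$. Each operation keeps $y$ positive and nonincreasing in its index.

### 3.4 Sweep selection

Before each sweep, find the smallest $j\in\{1,\dots,m\}$ with

$$y_j<\Big(1-\frac j{2m}\Big)y_0.\tag{4}$$

If there is one, run a $\max\{j,K\}$-sweep. Otherwise run a $K$-sweep. This rule does not depend on $\eta$ or $\mu$.

## 4 Convergence analysis

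### 4.1 Assumptions

We use the following conditions throughout.

1. Each $F_i$ is $L$-smooth and $\mu$-strongly convex, gradients are exact, and $0<\eta\le1/L$.
2. The heterogeneity satisfies $\|\nabla F_i(w^*)\|\le\delta$ for all $i$.
3. The weights have ratio at most $\Lambda$. They may otherwise depend on anything, including similarities and speeds.

### 4.2 Convergence guarantees

Proofs are in Appendix B.

**Theorem 4.1 (Upper Bound).** *Let $V(w)=\max\{0,\|w-w^*\|-\delta/\mu\}$. On every schedule, model aggregation satisfies*

$$\sum_{t\ge1}V(w^t)\le\frac{\tau_{\rm eff}}{\eta\mu}V(w^0).\tag{5}$$

*If all losses are identical, (5) also holds for $V=F-F^*$. In that case $T_f\le1+2\tau_{\rm eff}/(\eta\mu)$ and $\mathrm{Osc}\le4\tau_{\rm eff}/(\eta\mu)$.*

**Theorem 4.2 (Lower Bound).** *For every $K\ge2$ and $\Lambda>1$ there are $c,C>0$ with the following property. Let $N\ge4K$ clients share the loss $\frac\mu2w^2$, with $w^0=1$. Give $K-1$ of them size $1$ and the others size $\Lambda$. Use model aggregation with sample-size weights.*

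*(a) There is one schedule such that, for every $\eta$ with $\eta\mu<1$ and every $t$,*

$$F(w^t)-F^*\ge(1-\eta\mu)^{C(N^4+t/r^N)}\Delta.$$

*If $\eta\mu\le c/N^4$, it has $T_f\ge c\,r^N/(\eta\mu)$.*

*(b) If $\eta\mu\le c/N^4$, there is a schedule with $\mathrm{Osc}\ge c\,r^N/(\eta\mu)$.*

Since $\tau_{\rm eff}=\Theta_{K,\Lambda}(r^N)$ for $\Lambda>1$, the theorems match for identical losses when $\eta\mu\le c/N^4$. In this range, a guarantee that uses only the ratio of the weights cannot improve on Theorem 4.1 by more than a factor depending on $K$ and $\Lambda$.

*Remark 4.3 (Size of $r$).* The AM–GM inequality in (3) gives $r\ge\Lambda^{2/K}$. At least half of the exponents in (3) are at least $K/2$, so $1/\Lambda\le(1+r^{-K/2})/2$. Hence $r\le(\Lambda/(2-\Lambda))^{2/K}$ for $\Lambda<2$. In particular, $\tau_{\rm eff}=O(N/K)$ whenever $\Lambda\le1+K/(2N)$.

*Remark 4.4 (Staleness).* Suppose every job in round $t$ starts from a model of index at least $t-\tau$. Induction on inequality (6) below gives $V(w^t)\le(1-\eta\mu)^{\lceil t/\tau\rceil}V(w^0)$. Exponential slowdown therefore requires exponential maximum staleness.

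*Remark 4.5 (Learning rate).* Some restriction on $\eta\mu$ is necessary. For identical losses, Appendix B.1 also proves $T_f\le1+2^a(N+K)/K$, where $a=\max\{1,\log(2\Lambda)/(\eta\mu)\}$. For fixed $\Lambda$, exponential growth in $N$ thus requires $\eta\mu=O(1/N)$.

*Remark 4.6 (Local training).* Theorem 4.2(a) uses only that each job returns at least $\rho$ times its positive input. Consider $E$ local steps with learning rates in $[0,\beta]$ and momentum rates in $[0,\gamma]$, where $\gamma<1$ and momentum restarts in every job. These satisfy the condition with $\rho=1-\mu\beta E/(1-\gamma)$, provided this is positive. So part (a) also covers adaptive local training of the kind used in [1], with $\eta$ replaced by $\beta E/(1-\gamma)$.

## 5 Evaluation

The evaluation is analytical. We first examine clients with constant speeds, and then remove the causes of the slowdown one at a time.

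### 5.1 Setup

Let $K$ be even, $1<\lambda\le3$ and $\theta=(\lambda-1)/(\lambda+1)$. Let $h\ge32/\theta$ be a multiple of $4$, and let $S\ge1$ be an integer. A *team* consists of $K/2$ identical clients. Each buffer contains one A-team and one B-team.

- There are $h-2$ A-teams, which upload in rotation. Their clients have size $\lambda$.
- The B-team of round $t$ is determined by the residue $j\equiv t\pmod h$, with $-h/2<j\le h/2$. Residues $0$ and $1$ each have $S$ teams in rotation, and every other residue has one team. B-clients have size $\lambda^2$ if $j\ge1$ and size $1$ if $j\le0$.

Thus $N=K(h+S-2)$ and $\Lambda=\lambda^2$. Let each round last one time unit, and give its $K$ uploads distinct fixed offsets. With staggered starts, every client then has a constant job time, equal to $h-2$, $h$ or $Sh$, and no uploads coincide.

Write $D(j)=|j-\frac12|-\frac12$ for the distance from $j$ to $\{0,1\}$.

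### 5.2 Performance with constant speeds

**Theorem 5.1 (Constant Speeds).** *Use sample-size weights in this system, and let $\eta\mu\le\theta/(8h)$.*

*(a) If all losses equal $\frac\mu2w^2$ and $w^0=1$, model aggregation has*

$$T_f>\frac{\theta Sh}{24\eta\mu}.$$

*With equal weights, the same schedule has $T_f\le2(h+S)/(\eta\mu)$.*

*(b) Let $S=1$, $w^0=0$ and $F_i(w)=\frac\mu2(w-c_i)^2$. Set $c_i=0$ for A-clients. For B-clients, set $c_i=\delta/\mu$ if $D(j)<h/4$ and $c_i=-\delta/\mu$ otherwise. Then model aggregation satisfies*

$$\liminf_{t\to\infty}F(w^t)-F^*\ge\frac{\delta^2}{128\mu},$$

*whereas gradient aggregation satisfies $F(w^t)-F^*\le8\mu h^2\eta^2\delta^2$ for all $t$.*

For $S=h$ and fixed $\lambda$, part (a) gives $T_f=\Omega((N/K)^2/(\eta\mu))$. The slowest clients set the pace, although they supply only a fraction $1/h$ of the uploads.

In part (b), both $F$ and the sample-size-weighted objective are minimized at $0$, so the floor does not come from the choice of objective. Taking $\theta=32/h$ makes all sample sizes, and all speeds, equal up to a factor $1+O(K/N)$.

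### 5.3 Ablation studies

**Equal Weights.** For $\Lambda=1$, Theorem 4.1 holds with $\tau_{\rm eff}=(N+K)/K$.

**Waiting.** Suppose that uploaders wait for their own aggregate, so that round $t$ ends with $u_i\leftarrow w^t$.

**Proposition 5.2.** *With waiting, sample-size weights and $\max_in_i\le\Lambda\min_in_i$, Theorem 4.1 holds with $\Lambda N/K$ in place of $\tau_{\rm eff}$.*

**Gradient Aggregation.** The next statement is a buffered, weighted, exact-gradient analogue of the delay-independent guarantee in [9]. We include a proof for completeness.

**Proposition 5.3.** *For identical losses and $\eta\le K/(26\Lambda LN)$, gradient aggregation satisfies $\sum_{t\ge0}(F(w^t)-F^*)\le2\Delta/(\eta\mu)$ on every schedule.*

## 6 Conclusions

When clients do not wait, the worst-case stability of model aggregation depends sharply on its weights. For identical smooth, strongly convex losses and $\eta\mu\le c/N^4$, any fixed ratio $\Lambda>1$ raises the effective staleness from $O(N/K)$ to $\Theta(r^N)$. Sample-size weights already attain this bound. Equal weights remove the exponential factor, as does waiting for the aggregate under sample-size weights. It remains open which adaptive rules avoid it, and how large the effect is under random arrivals.

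## A Discussion

**Limitations.** The lower bounds use chosen schedules and the download convention of Section 2. They concern sample-size weights, which FedQS uses before feedback. We do not claim that its particular feedback rule, or every adaptive rule, is slow. Theorem 4.1 covers feedback weights as long as their ratio stays bounded. The upper bounds assume exact gradients and distinct clients in each buffer. We have not determined the worst case for $\eta\mu$ between the orders $N^{-4}$ and $N^{-1}$.

## B Proof details

Throughout, $\rho=1-\eta\mu$.

### B.1 Proof of Theorem 4.1

**Lemma B.1 (Geometric weights dominate).** *Let $x_1\le\dots\le x_K$. Let $(p_j)$ be a probability vector of ratio at most $\Lambda$, and let $(\pi_j)$ be the probability vector proportional to $(r^j)$. Then $\sum_jp_jx_j\le\sum_j\pi_jx_j$.*

*Proof.* The case $\Lambda=1$ is trivial. By summation by parts, it suffices to show that, for $1\le b<K$, the top $b$ indices have at least as much mass under $\pi$ as under $p$.

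Under $p$, the ratio of their mass to the remaining mass is at most $\Lambda b/(K-b)$. Under $\pi$, it equals $R_b\,b/(K-b)$. Here $R_b$ is the mean of $r^j$ over the top $b$ indices divided by its mean over the others.

The mean of $\ell$ consecutive powers of $r$ equals their geometric mean times

$$g(\ell)=\frac{\sinh(\ell v)}{\ell\sinh v},\qquad v=\tfrac12\log r.$$

The centers of the two index blocks are $K/2$ apart, so $R_b=r^{K/2}g(b)/g(K-b)$. Since $g$ is increasing, $R_b\ge R_1$. By (3), $R_1=\Lambda$. ∎

*Proof of Theorem 4.1.* Both choices of $V$ are convex and nonnegative, and both satisfy $V(u-\eta\nabla F_i(u))\le\rho V(u)$. For the first choice, the gradient step is $\rho$-Lipschitz, so

$$\|u-\eta\nabla F_i(u)-w^*\|-\delta/\mu\le\rho\|u-w^*\|+\eta\delta-\delta/\mu=\rho\big(\|u-w^*\|-\delta/\mu\big).$$

For the second, the step lowers $F$ by at least $\frac\eta2\|\nabla F(u)\|^2\ge\eta\mu(F(u)-F^*)$. Convexity now gives

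$$V(w^t)\le\rho\sum_{i\in\mathcal S_t}p_i^tV(u_i),\quad\text{and hence}\quad\sum_{i\in\mathcal S_t}p_i^tV(u_i)-V(w^t)\ge\eta\mu V(w^t).\tag{6}$$

Let $X_t$ be the multiset containing the $N$ values $V(u_i)$ at the end of round $t$, together with $K$ copies of $V(w^t)$. The uploaders of round $t$ download $w^{t-1}$. So $X_t$ arises from $X_{t-1}$ by deleting their $K$ old values $x_1\le\dots\le x_K$ and inserting $K$ copies of $V(w^t)$.

Sort $X_t$ increasingly, give rank $j$ the coefficient $r^{j-1}$, and call the weighted sum $\Phi_t$. Break ties so that the new copies have consecutive ranks $l+1,\dots,l+K$. Putting $x_1,\dots,x_K$ in these ranks gives an ordering of $X_{t-1}$. By the rearrangement inequality, its weighted sum is at most $\Phi_{t-1}$. Lemma B.1 and (6) therefore give

$$\Phi_{t-1}-\Phi_t\ge r^l\sum_{j=1}^Kr^{j-1}\big(x_j-V(w^t)\big)\ge K\eta\mu V(w^t).$$

Since $\Phi_t\ge0$ and $\Phi_0=K\tau_{\rm eff}V(w^0)$, summing proves (5).

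For $V=F-F^*$, each round $1\le t<T_f$ contributes more than $\Delta/2$ to the sum. Each oscillation contributes at least $\Delta/4$. This gives the last two bounds. ∎

*Proof of Remark 4.5.* We have $p_i^t\le\Lambda/K$ and $\rho^a\le1/(2\Lambda)$. By (6) and Jensen's inequality, $V(w^t)^a\le\frac1{2K}\sum_jx_j^a$. Thus $\sum_{x\in X_t}x^a$ falls by at least $KV(w^t)^a$ in round $t$. It follows that $\sum_{t\ge1}V(w^t)^a\le\Delta^a(N+K)/K$, which gives the claim. ∎

### B.2 Proof of Theorem 4.2

We analyze the schedule of Section 3 through two lemmas. Define $\alpha>0$ by $\rho^{-\alpha}=e^s$, and call $w^{-\alpha}$ the *level* of a model $w>0$. This function is convex and decreasing, so

$$(w^t)^{-\alpha}\le e^s\sum_{i\in\mathcal S_t}p_i^tu_i^{-\alpha}.\tag{7}$$

Note that $3ms\le1$.

**Lemma B.2 (The vector $y$ bounds the levels).** *Between sweeps, every model at position $j$ has level at most $y_j$. Every global model produced during a sweep has level at most $e$ times the value of $y_0$ at the start of that sweep.*

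*Proof.* All levels start at $1$. Consider a $k$-sweep, and first omit the factor $e^s$ in (7). Put

$$\bar y=\frac1K\sum_{j=1}^Ky_j,\qquad y'=p\bar y+(1-p)y_0,\qquad z_K=\frac{y_0+y'}2.$$

Then $\bar y\le y'\le z_K\le y_0$. Because $K/(\omega_0+K)=p/2$, the number $z_K$ is the mean computed by $P_K$. The five rounds of Step 1 give the following bounds on levels.

| Buffer | New global model | Model downloaded by the buffer |
|---|---|---|
| $\mathcal B$ | $\bar y$ | $y_0$ |
| $\mathcal B$ | $y_0$ | $\bar y$ |
| $\mathcal L\cup\{b_1\}$ | $y'$ | $y_0$ |
| $\mathcal L\cup\{b_2\}$ | $y'$ | $y'$ |
| $\mathcal B$ | $(y_0+y'+(K-2)\bar y)/K\le z_K$ | $y'$ |

From then on, every model in the system has level at most $z_K$. This realizes $P_K$.

For $j>K$, put $z_j=(1-p)z_{j-1}+py_j$. Suppose the light clients hold models of level at most $z_{j-1}$. The buffer $\mathcal L\cup\{b_j\}$ then produces a model of level at most $z_j$, and the next buffer downloads it. For $j<k$, the downloaders are $\mathcal L$ and $b_j$, which continues the induction. For $j=k$, they are the clients that take positions $k-K+1,\dots,k$.

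For $k>K$, the resulting bounds are $z_K$ at positions $0$ and $1$, $z_j$ at position $j-K+1$ for $K<j<k$, and $z_k$ at positions $k-K+1,\dots,k$. These are exactly the entries of $P_k\cdots P_Ky$. Indeed, when $P_j$ acts, its first $K-1$ entries equal $z_{j-1}$, and $\omega_j$ is a fraction $p$ of the mass of its block.

Restoring the factor $e^s$ in at most $3k$ rounds multiplies these bounds by at most $e^{3ks}\le e$. Positions above $k$ are untouched. Both claims follow. ∎

**Lemma B.3 (Slow growth).** *Let $Q=\sum_{j=0}^m(2-j/m)\,\omega_jy_j$. Initially $Q\le2C_0r^m$, and each sweep multiplies $Q$ by at most $1+24KC_0s\,r^{K-m}$.*

*Proof.* By (3), the sequence $r^j$ satisfies the recurrence for $\omega_j$. Induction gives $r^{j-K}\le\omega_j\le r^{j-1}$ for $j\ge1$. Hence

$$\sum_{j=0}^k\omega_j\le\omega_0+\frac{r^k}{r-1}\le C_0\omega_k\qquad(k\ge K),$$

which proves the initial bound.

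Let $Y_l=\sum_{j\le l}\omega_jy_j$, so that $Q=Y_m+\frac1m\sum_{l<m}Y_l$. Because $y$ is nonincreasing, no averaging step increases any $Y_l$. In the rest of the proof, $y$ denotes the vector before the sweep. The final multiplication in a $k$-sweep increases $Q$ by at most

$$2C_0\omega_ky_0(e^{3ks}-1)\le12ksC_0\omega_ky_0.\tag{8}$$

*Case 1: no index satisfies (4).* Then $k=K$ and $y_0\le2y_m\le2Qr^{K-m}$. The claim follows from (8).

*Case 2: $j$ is the smallest index satisfying (4).* Then $y_{j-1}-y_j>y_0/(2m)$ and $k=\max\{j,K\}$. The averaging steps change entry $k$ from $y_k$ to $z_k$. If $j>K$, then $z_{k-1}\ge y_{k-1}$, so $z_k-y_k\ge(1-p)(y_{k-1}-y_k)$. If $j\le K$, then $z_K-y_K\ge(1-p/2)(y_0-y_K)$. In both cases,

$$z_k-y_k\ge\frac{(1-p)y_0}{2m}.$$

Averaging leaves $Y_k$ unchanged, so it lowers $Y_{k-1}$ by $\omega_k(z_k-y_k)$. It therefore lowers $Q$ by at least $(1-p)\omega_ky_0/(2m^2)$. By the choice of $s$, this is at least the increase in (8). So $Q$ does not increase. ∎

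*Proof of Theorem 4.2.* At most $t$ sweeps precede round $t$, and $y_0\le Q$. The two lemmas give

$$(w^t)^{-\alpha}\le2eC_0r^m\exp\big(24KC_0s\,r^{K-m}t\big).$$

Recall that $\rho^{-\alpha}=e^s$ and $1/s=24C_0m^3/(1-p)$. Taking logarithms yields a constant $C_1=C_1(K,\Lambda)\ge1$ such that

$$w^t\ge\rho^{\,C_1(m^4+t/r^m)}\qquad\text{for all }t\text{ and all }\rho\in(0,1).\tag{9}$$

(a) Take $m=N-K+1$. Since $F(w^t)-F^*=(w^t)^2\Delta$, the first claim follows from (9). For $x\ge1$ we have $\rho^x\ge1-\eta\mu x$. For small enough $c$, the conditions $\eta\mu\le c/N^4$ and $t\le cr^N/(\eta\mu)$ therefore imply $w^t\ge3/4$. The loss gap is then at least $9\Delta/16>\Delta/2$.

(b) Take $m=N-3K+1$, and split the other $2K$ heavy clients into buffers $\mathcal C$ and $\mathcal C'$. First run $\mathcal C$ repeatedly until its clients hold a model of value at most $1/2$. This happens because these rounds satisfy $w^t=\rho w^{t-2}$ for $t\ge2$. Then run $\mathcal C'$ once, which sets the global model to $\rho$.

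Now follow the schedule of Section 3, inserting two rounds of $\mathcal C$ after each of its rounds. Suppose one of the original rounds produces $w$. The first inserted round publishes a model of value at most $1/2$ and hands $w$ to $\mathcal C$. The second publishes $\rho w$ and returns the small model to $\mathcal C$.

The clients of Section 3 thus see their original dynamics with $\rho^2$ in place of $\rho$, started from models that are all at least $\rho$. These dynamics are linear with nonnegative coefficients. By (9), the $t$-th republished model is at least $\rho^{1+2C_1(m^4+t/r^m)}$.

For a small enough $c'=c'(K,\Lambda)$, this is at least $3/4$ whenever $\eta\mu\le c'/N^4$ and $t\le c'r^N/(\eta\mu)$. Each such republication raises the loss gap from at most $\Delta/4$ to at least $9\Delta/16$, so it is an oscillation. There are at least $\lfloor c'r^N/(\eta\mu)\rfloor$ of them. Taking $c\le c'/2$ completes the proof. ∎

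### B.3 Proof of Theorem 5.1

Set $w^t=w^0$ for $t<0$. Define a backward random walk on rounds as follows. From round $t$, choose one of its two teams according to its total weight, and move to the index of the model that team used. An A-step goes to $t-h+1$. A B-step goes to $t-h-1$, except at residues $0$ and $1$, where it goes to $t-Sh-1$. Let $\sigma$ be the number of steps until the index is nonpositive. It is bounded by the starting index.

Modulo $h$, A-steps add one and B-steps subtract one. Put $P=\lambda/(1+\lambda)$, so that $\theta=2P-1$. The B-team has weight $P$ when $j\ge1$ and weight $1-P$ when $j\le0$.

Let $D_k$ be the value of $D$ after $k$ steps. It moves down with probability $P$ and up with probability $1-P$, and stays put when a move would leave $\{0,\dots,h/2-1\}$. Conditionally on the past,

$$\mathbb E[D_{k+1}-D_k]\le-\theta+P\,\mathbf 1\{D_k=0\},\qquad\mathbb E[D_{k+1}^2-D_k^2]\le1-2\theta D_k.\tag{10}$$

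(a) Unrolling (1) gives $w^t=\mathbb E\rho^\sigma\ge1-\eta\mu\,\mathbb E\sigma$. Let $Z$ count the steps $k<\sigma$ with $D_k=0$. Each is a B-step of length $Sh+1$ with conditional probability at least $1-P$. A path contains at most $1+t/(Sh)$ such B-steps, so $(1-P)\mathbb EZ\le1+t/(Sh)$.

Summing the first inequality of (10) up to $\sigma$ gives

$$\theta\,\mathbb E\sigma\le\frac h2+P\,\mathbb EZ\le\frac h2+\lambda+\frac{\lambda t}{Sh}\le h+\frac{3t}{Sh}.$$

For $t\le\theta Sh/(24\eta\mu)$, it follows that $w^t\ge1-\frac18-\frac18=\frac34$. This proves the lower bound. The bound for equal weights is Theorem 4.1 with $\tau_{\rm eff}=h+S-1$.

(b) Each value of $D$ belongs to one B-team with client size $1$ and one with client size $\lambda^2$. Half of these values are below $h/4$. Hence $w^*=0$, with or without sample-size weighting, and $F(w)-F^*=\frac\mu2w^2$.

Continue the walk on residues indefinitely, and let $\nu=(1-\rho)\sum_{k\ge0}\rho^k\,\mathrm{law}(j_k)$, where $j_k$ is the residue after $k$ steps. For a bounded nonnegative sequence, $\sum_k\rho^k(a_{k+1}-a_k)\ge-a_0$. Applying this to $a_k=\mathbb ED_k^2$ and using (10) gives $2\theta\,\mathbb E_\nu D\le1+\eta\mu h^2/4$. By Markov's inequality,

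$$f:=\nu(D\ge h/4)\le\frac2{\theta h}+\frac{\eta\mu h}{2\theta}\le\frac18.$$

Unrolling (1) gives $w^t=(1-\rho)\,\mathbb E\sum_{k<\sigma}\rho^kc(k)$, where $c(k)$ is the minimizer of the team chosen at step $k$. Since $\sigma\ge t/(h+1)$, extending the sum to infinity changes it by $o(1)$ as $t\to\infty$. The B-team always has weight between $1-P\ge1/4$ and $P$. Therefore

$$\liminf_{t\to\infty}w^t\ge\frac\delta\mu\min_{0\le f\le1/8}\big[(1-P)(1-f)-Pf\big]\ge\frac\delta{8\mu}.$$

This proves the floor for model aggregation.

Gradient aggregation reads $w^t=w^{t-1}-\eta\mu(\tilde w^t-\bar c_t)$. Here $\tilde w^t$ is a convex combination of $w^{t-h-1}$ and $w^{t-h+1}$, and $\bar c_t=\sum_ip_i^tc_i$. The sequence $\bar c_t$ has period $h$, sums to zero over a period, and satisfies $|\bar c_t|\le\delta/\mu$. Put $z^t=w^t-\eta\mu\sum_{l=1}^t\bar c_l$. Then $|z^t-w^t|\le h\eta\delta$ and

$$z^t=(1-\eta\mu)z^{t-1}+\eta\mu(z^{t-1}-\tilde w^t).$$

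We claim that $|z^t|\le3h\eta\delta$ for all $t$. If this holds before round $t$, all earlier models satisfy $|w^l|\le4h\eta\delta\le\delta/\mu$. Every earlier update then has length at most $2\eta\delta$. Hence $|z^{t-1}-\tilde w^t|\le3h\eta\delta$, and the claim holds at $t$. Thus $|w^t|\le4h\eta\delta$ throughout, which gives the stated loss bound. ∎

### B.4 Proofs of Propositions 5.2 and 5.3

*Proof of Proposition 5.2.* With waiting, (6) shows that $\sum_in_iV(u_i)$ falls in round $t$ by at least

$$\eta\mu V(w^t)\sum_{i\in\mathcal S_t}n_i\ge\eta\mu V(w^t)\,K\min_in_i.$$

This sum is nonnegative and starts at no more than $N\max_in_i\,V(w^0)$. Summing over $t$ proves the claim. ∎

*Proof of Proposition 5.3.* Put $g_t=\nabla F(w^t)$. For round $t$, define

$$v_t=\sum_{i\in\mathcal S_t}p_i^t\nabla F(u_i),\qquad q_t=\|g_{t-1}\|^2+\sum_{i\in\mathcal S_t}p_i^t\|\nabla F(u_i)\|^2.$$

Then $\|g_{t-1}\|^2+\|v_t\|^2\le q_t$ and $\|g_t-g_{t-1}\|\le\eta L\|v_t\|$. We first show that

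$$\|g_b-g_a\|^2\le12\eta L\sum_{a<t\le b}q_t\qquad(a\le b).\tag{11}$$

If $b-a\le1/(\eta L)$, this follows from the Cauchy–Schwarz inequality. Otherwise some $l\in[a,b)$ has $\|g_l\|^2\le\eta L\sum_{a<t\le b}q_t$. Round $t$ changes the squared gradient norm by at most $2\eta Lq_t$. So both $\|g_a\|^2$ and $\|g_b\|^2$ are at most $3\eta L\sum_{a<t\le b}q_t$, which gives (11).

Smoothness and polarization give

$$F(w^t)\le F(w^{t-1})-\frac\eta2(1-\eta L)q_t+\frac\eta2\sum_{i\in\mathcal S_t}p_i^t\|g_{t-1}-\nabla F(u_i)\|^2.$$

If $u_i=w^a$, apply (11) on the interval $(a,t-1]$. The client's next job starts from $w^{t-1}$, so these intervals are disjoint for each client. Summing over $t\le T$ and using $p_i^t\le\Lambda/K$ yields

$$\frac\eta2\Big(1-\eta L-\frac{12\eta L\Lambda N}K\Big)\sum_{t\le T}q_t\le\Delta.$$

The bracket is at least $1/2$, so $\sum_tq_t\le4\Delta/\eta$. Strong convexity gives $F(w^{t-1})-F^*\le q_t/(2\mu)$, and the claim follows. ∎
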